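# The Distortion of Privacy Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy concerns enter game theory in two ways. A *privacy-aware* agent has a loss of $v\epsilon$ written into her utility, where $\epsilon$ is the differential privacy parameter of her strategy. A *selfish* agent instead pays an adversary, who watches her choose a coupon and then acts against her secret type. Chen, Sheffet and Vadhan introduced these coupon games and left open whether some payment makes the second agent behave like the first.

We determine how close the two agents can be when one payment scheme must serve for all coupon values. We assume that payments are transfers to the adversary and that she has a best response to every belief of full support. A scheme has distortion $K$ if it keeps the selfish agent's net utility between those of the privacy-aware agents with parameters $v$ and $Kv$. With $k$ types, the least distortion is exactly $k$. In the original game, with two types and two coupons, it is exactly $2$. Over arbitrary menus of coupons, the lower bound $k$ persists even if the adversary secretly chooses among any finite number $N$ of payment functions. When the value at stake is capped at $Rv$, with $k\le R\le k^{O(1)}$, the least distortion is $\Theta\big(1+\log k/\log(2+\log_k N)\big)$. Constant distortion then requires $\exp(k^{\Omega(1)})$ payment functions.

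## 1 Introduction

An agent who reveals something about herself today may pay for it tomorrow. Differential privacy [DMNS06] bounds this future loss without describing it, and several works use it to model agents who care about privacy [GR11, NOS12, Xia13, CCK+13]. In the simplest model, due to Ghosh and Roth [GR11], an agent whose behavior is $\epsilon$-differentially private loses exactly $v\epsilon$. We call such an agent *privacy-aware*.

Chen, Sheffet and Vadhan [CSV14] tested this model against games in which the future loss is explicit. An agent $B$ with one of two secret types chooses a coupon. An adversary $A$ sees the choice, takes an action, and collects a payment that depends on her action and on $B$'s type. They analyzed three kinds of payments. With symmetric proper scoring rules, $B$ can be made to randomize, but her strategy is in general not Randomized Response. With the other two, she plays Randomized Response under suitable parameters, but her $\epsilon$ does not follow the value of the coupon. They left open the problem of finding a game in which a selfish agent fully mimics a privacy-aware one.

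The difficulty could lie in these particular payments, or it could be common to all of them. We therefore ask:

> *How closely can any explicit payment make a selfish agent follow a privacy-aware one?*

The answer also measures how well $\epsilon$ serves as a price of privacy for an agent whose real concern is a Bayesian adversary.

**Our model.** We keep the outline of the coupon game and allow $k\ge2$ types. Agent $B$ chooses from a finite *menu* of coupons, and each type has a value for each coupon. In a *matching* menu, as in [CSV14], there is one coupon per type and each type values only her own. Payments are transfers from $B$ to $A$. We allow any payment function under which $A$ has a best response to every belief of full support.

We also let $A$ secretly prepare one of $N$ payment functions, called *attacks*, before she sees the coupon. Agent $B$ then guards against the worst of $N$ adversaries. The model of [CSV14] has $N=1$.

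The list of attacks, which we call a *scheme*, may depend on the prior but not on the menu. We choose the unit of money so that $v=1$ and compare the agents in two ways. A scheme *strongly $K$-mimics* the privacy-aware agent if the selfish agent's net utility always lies between those of the privacy-aware agents with parameters $1$ and $K$. It *weakly $K$-mimics* her if this ordering holds just for the decision whether to reveal anything. We call $K$ the *distortion*.

**Our results and paper organization.** After the preliminaries in Section 2, we study three games. All results hold for every prior of full support.

1. In Section 3, $A$ wagers on a type that $B$ does *not* have. This single payment function strongly $k$-mimics the privacy-aware agent on all menus. No single payment function has a smaller strong distortion, even on matching menus. In particular, no game in the model of [CSV14] reproduces the privacy-aware agent's strategy for all coupon values.

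2. In Section 4, $A$ has any finite number of attacks. On the class of all menus, even the weak distortion remains at least $k$. With infinitely many attacks, the distortion drops to $1$.

3. These lower bounds use very large coupon values. In Section 5 we cap the expected value at stake at $R$, where $k\le R\le k^{c}$ for a constant $c$. The least distortion with $N$ attacks, weak or strong, is then
$$\Theta\left(1+\frac{\log k}{\log(2+\log_k N)}\right).$$
So polynomially many attacks do no better than one, up to constant factors, and constant distortion requires $N\ge\exp(k^{\Omega(1)})$.

The factor $k$ has a simple source. A privacy-aware agent pays for $\epsilon$ once, and all $k$ of her types may then use it. A selfish agent pays for each signal separately. If the $k$ signals of Randomized Response together cost her $K\epsilon$, one of them costs at most $K\epsilon/k$, whereas the privacy-aware agent charges the full $\epsilon$ for that signal alone. Section 3 shows that there is no further obstacle, by decomposing every strategy of finite $\epsilon$ into Randomized Responses.

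### 1.1 Related Work

The closest work is [CSV14], from which we take the game, the benchmark and the question. A precursor of the game appears in [NOS12]. Bon et al. [BBRR26] recover differential privacy from a sender–receiver game by taking the worst case over outcomes and over an infinite family of priors. Bell et al. [BJLR26] price a release by an adversary's Bayes risk, as our selfish agent does.

For $N=1$, the extra payment caused by $B$'s signal is known as additive $g$-leakage in quantitative information flow [ACM+14], and as a posterior-separable cost in the theory of rational inattention [CDL22]. The behavior that such costs generate has been characterized axiomatically [Den22, DM25]. Costs given by maxima of divergences are studied in [BI25]. Our remark on infinitely many attacks is an instance of the duality between costs and menus in [DDMO17]. These works give exact representations. We know of no earlier bound on how well such costs can approximate the privacy-aware agent.

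We borrow three tools. The function behind our payments in Section 3 is the pointwise maximal cost of Saeidian et al. [SGS+24] under a uniform prior. Splitting off the type-independent part of a strategy is the blanket decomposition of [BBGN19]. Section 5 uses the standard greedy argument for coverage functions [NWF78].

## 2 Preliminaries

The types are $[k]=\{1,\dots,k\}$ with $k\ge2$, and the prior $D$ has full support. We write $e_t$ for the unit vectors of $\mathbb R^k$, $\mathbf 1$ for the all-ones vector, $\mathbf 1_T$ for the indicator of a set $T$, and $|x|$ for the $\ell_1$ norm.

If type $t$ values coupon $s$ at $\rho(t,s)$, we put $u_s(t)=D_t\rho(t,s)$. A *menu* is thus a finite family $u=(u_s)$ of vectors in $\mathbb R^k$. Adding one vector to every $u_s$ changes none of our comparisons, so negative values are only a convenience. A *matching menu* has coupons $s\in[k]$ with $u_s=y_se_s$ and $y_s\ge0$.

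A strategy of $B$ is a family $\sigma=(\sigma_s)$ of nonnegative vectors with $\sum_s\sigma_s=\mathbf 1$. Here $\sigma_s(t)$ is the probability that type $t$ asks for coupon $s$. The expected coupon value is $u\cdot\sigma=\sum_s\langle u_s,\sigma_s\rangle$. The strategy is *pooling* if every $\sigma_s$ is a multiple of $\mathbf 1$. The best pooling strategy has value $U(u)=\max_s\langle u_s,\mathbf 1\rangle$.

### 2.1 Equilibrium Concept

We identify an action of $A$ that collects $P(t)$ from type $t$ with the vector $a(t)=D_tP(t)$. An *attack* is a set $\mathcal A_i\subseteq\mathbb R^k$ of actions, and a *scheme* is a list $\mathcal A_1,\dots,\mathcal A_N$. For $x\ge0$ let
$$g_i(x)=\sup_{a\in\mathcal A_i}\langle a,x\rangle .$$
Our standing assumption is that this supremum is attained whenever all entries of $x$ are positive. Thus $g_i$ is convex and positively homogeneous, and it is continuous on the positive vectors. The game has the following stages.

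0. Nature draws $B$'s type from $D$. Agent $A$ picks an attack $i$, unseen by $B$.
1. Agent $B$ asks for a coupon and receives it.
2. Agent $A$ sees the coupon, picks an action in $\mathcal A_i$, and collects the payment from $B$.

In the *benchmark game* there is no coupon, and $A$ earns $b=\max_ig_i(\mathbf 1)$. Define
$$C(\sigma)=\max_i\sum_sg_i(\sigma_s)-b,\qquad W(u)=\sup_\sigma\big(u\cdot\sigma-C(\sigma)\big).$$

**Lemma 2.1.** *If the game has a Bayesian Nash equilibrium (BNE), then $B$'s BNE strategies are exactly the maximizers of $u\cdot\sigma-C(\sigma)$, and her expected utility in every BNE is $W(u)-b$.*

*Proof.* Since $D$ has full support, a strategy is a best response for every type if and only if it is a best response ex ante. Subtracting $u\cdot\sigma$ from $A$'s utility preserves her best responses and makes the game zero-sum. In a zero-sum game that has an equilibrium, the equilibrium strategies are the maximin strategies. The strategy $\sigma$ guarantees exactly $u\cdot\sigma-C(\sigma)-b$. ∎

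So $W(u)$ is the selfish agent's utility net of the benchmark payment. Our lower bounds concern $W$ and do not need an equilibrium to exist.

For the lower bounds we normalize the scheme. From every action in $\mathcal A_i$, subtract one fixed action that attains $g_i(\mathbf 1)$. In terms of the new functions $g_i$, the original cost $C$ satisfies
$$g_i\ge0,\qquad g_i(\mathbf 1)=0,\qquad C(\sigma)=\max_i\Big(\sum_sg_i(\sigma_s)-\phi_i\Big),\tag{1}$$
where $\phi_i\ge0$ and $\min_i\phi_i=0$. We call attack $i$ *free* if $\phi_i=0$.

### 2.2 Differential Privacy

With the convention $0/0=1$, the privacy parameter of $\sigma$ is
$$\epsilon(\sigma)=\max_{s,t,t'}\ln\frac{\sigma_s(t)}{\sigma_s(t')}.$$
*Randomized Response* with ratio $r\ge1$ [War65, KOV16] consists of the $k$ vectors $\big(\mathbf 1+(r-1)e_t\big)/(r+k-1)$. It has $\epsilon=\ln r$.

#### 2.2.1 Privacy-Aware Agents

The *$v$-aware agent* has utility
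$$V_v(u)=\sup_\sigma\big(u\cdot\sigma-v\,\epsilon(\sigma)\big).$$
Pooling costs nothing, so $V_v(u)\ge U(u)$ and $W(u)\ge U(u)$. We say that an agent *pools on $u$* if her utility equals $U(u)$. For the selfish agent in a game that has a BNE, this means that some BNE is pooling.

**Definition 2.2.** Let $K\ge1$ and let $\mathcal U$ be a class of menus. A scheme *strongly $K$-mimics on $\mathcal U$* if $V_K(u)\le W(u)\le V_1(u)$ for all $u\in\mathcal U$. It *weakly $K$-mimics on $\mathcal U$* if for all $u\in\mathcal U$:

- **(W1)** if the $1$-aware agent pools on $u$, so does the selfish agent;
- **(W2)** if the selfish agent pools on $u$, so does the $K$-aware agent.

Strong mimicry implies weak mimicry. The weak notion concerns behavior only. Scale a menu up until an agent stops pooling, and call that scale her reservation price. Weak mimicry on all menus says that the selfish agent's reservation price is always between $1$ and $K$ times that of the $1$-aware agent.

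Our upper bounds cut a strategy into pieces. A *piece of mass $\mu$* is a family $\tau=(\tau_s)$ of nonnegative vectors with $\sum_s\tau_s=\mu\mathbf 1$. Its *price* is $\mu\,\epsilon(\tau)$, with $\epsilon$ given by the same formula as above. Applying the definition of $V_1$ to $\tau/\mu$ gives
$$u\cdot\tau\le\mu V_1(u)+\mu\,\epsilon(\tau).\tag{2}$$
So if $\sigma$ is a sum of pieces, then $u\cdot\sigma-V_1(u)$ is at most their total price.

For a strategy $\sigma$ we write throughout
$$m_s=\min_t\sigma_s(t),\qquad z_s=\sigma_s-m_s\mathbf 1,\qquad\delta=1-\sum_sm_s .$$
Then $z=(z_s)$ is a piece of mass $\delta$.

## 3 The Coupon Game with Exclusion Payments

In this section $A$ has a single attack, and we drop the index $i$.

### 3.1 The Game and Its Analysis

Agent $A$ names a type $t'$ that she believes $B$ does not have, together with a wager $\lambda\ge1$. Type $t$ pays her
$$\frac{1+\ln\lambda-k\lambda\cdot\mathbb 1[t=t']}{D_t}.$$
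As a vector, this action is $(1+\ln\lambda)\mathbf 1-k\lambda e_{t'}$.

**The benchmark game.** Without a signal, $A$ expects $k(1+\ln\lambda-\lambda)\le0$. She wagers $\lambda=1$, so $b=0$.

**The full game.** Suppose $A$ sees a coupon $s$ with $\sigma_s=x$. She names a type that minimizes $x(t')$ and wagers $\lambda=|x|/(k\min_tx(t))$. Hence
$$g(x)=|x|\ln\frac{|x|}{k\min_tx(t)},$$
which is infinite if $x\ne0$ has a zero entry.

**Theorem 3.1.** *The exclusion payments strongly $k$-mimic on all menus, and the game has a BNE for every menu.*

*Proof.* We have $g(\sigma_s)\le|\sigma_s|\,\epsilon(\sigma)$ and $\sum_s|\sigma_s|=k$. So $C(\sigma)\le k\epsilon(\sigma)$, which gives $W\ge V_k$.

To prove $W\le V_1$, it suffices by (2) to cut each $\sigma$ with $C(\sigma)<\infty$ into pieces of total price at most $C(\sigma)$. If $\delta=0$ then $\sigma$ is pooling, so assume $\delta>0$. For each $s$ with $z_s\ne0$, put $n_s=m_s/|z_s|>0$. Let
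$$h(n)=(1+kn)\ln\Big(1+\frac1{kn}\Big).$$
Since $|\sigma_s|=|z_s|(1+kn_s)$, we have $C(\sigma)=\sum_{s:z_s\ne0}|z_s|\,h(n_s)$. The bounds $\frac x{1+x}\le\ln(1+x)\le x$ give
$$h(n)\ge1,\qquad(1+kn)\ln\Big(1+\frac1n\Big)-h(n)=(1+kn)\ln\Big(1+\frac{k-1}{1+kn}\Big)\le k-1.\tag{3}$$

Draw a random map $f$ from types to coupons, with independent values and $\Pr[f(t)=s]=z_s(t)/\delta$. Let $n(f)=\min_tn_{f(t)}$ and
$$\tau^f_s=\sum_{t:f(t)=s}\big(e_t+n(f)\mathbf 1\big).$$
This piece is a scaled Randomized Response followed by $f$. It has mass $1+kn(f)$, and $\epsilon(\tau^f)\le\ln(1+1/n(f))$. By (3), its price is at most
$$h(n(f))+k-1\le\sum_th(n_{f(t)}).$$

Moreover, $\delta\,\mathbb E[\tau^f_s]=z_s+c_s\mathbf 1$, where
$$c_s=\delta\sum_t\mathbb E\big[n(f)\,\mathbb 1[f(t)=s]\big].$$
If $z_s=0$ then $c_s=0$. Otherwise $c_s\le n_s|z_s|=m_s$. Therefore $\sigma$ is the sum of the pieces $\delta\Pr[f]\,\tau^f$ and the piece $((m_s-c_s)\mathbf 1)_s$, which has price zero. The total price is at most
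$$\delta\sum_t\mathbb E\big[h(n_{f(t)})\big]=\sum_{s:z_s\ne0}|z_s|\,h(n_s)=C(\sigma).$$

It remains to find a BNE. Shift the menu so that $u\ge0$, and restrict the wagers to $\lambda\le\Lambda$. The action set is now compact, so the minimax theorem gives an equilibrium. In it, $B$'s utility is at most $\sum_t\max_su_s(t)$, because $A$ can secure an expected payment of zero.

After a coupon with $\sigma_s\ne0$, every best response of $A$ wagers $\lambda_s=\min\{\Lambda,|\sigma_s|/(km_s)\}$. If all types deviated to $s$, then $B$ would get at least $k(\lambda_s-1-\ln\lambda_s)$. So $\lambda_s$ is bounded independently of $\Lambda$. For large $\Lambda$ the restriction does not bind, and the equilibrium is a BNE of the full game. ∎

### 3.2 A Lower Bound on Matching Menus

**Theorem 3.2.** *If a scheme with one attack strongly $K$-mimics on matching menus, then $K\ge k$.*

*Proof.* Normalize the scheme as in (1), so that $C(\sigma)=\sum_sg(\sigma_s)$ with $g\ge0$. Suppose $K<k$ and fix $c\in(K/k,1)$. All asymptotic notation below refers to $r\to\infty$.

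First take the menu $u_s=re_s$. Randomized Response with ratio $r$ shows that
$$W(u)\ge V_K(u)\ge kr-K\ln r-O(1).$$
Hence some strategy $\sigma$ satisfies
$$r\sum_t\big(1-\sigma_t(t)\big)+\sum_sg(\sigma_s)\le K\ln r+O(1).$$
All terms on the left are nonnegative. After relabeling the types, the vector $x=\sigma_1$ therefore satisfies
$$g(x)\le\frac Kk\ln r+O(1),\qquad1-x(1)=O\Big(\frac{\ln r}r\Big),\qquad x(2)=O\Big(\frac{\ln r}r\Big).$$

Now take the matching menu $u'$ with $y_1=c\ln r$, $y_2=r/\ln r$ and all other values zero. For large $r$ we have $U(u')=y_2$.

The strategy with $\tau_1=x/2$ and $\tau_2=\mathbf 1-x/2$ has value at least $y_2+\frac c2\ln r-O(1)$. Since $g$ is bounded on $[\frac12,1]^k$, it has $C(\tau)\le\frac K{2k}\ln r+O(1)$. So $W(u')>y_2$ for large $r$.

On the other hand, any $\tau$ with $u'\cdot\tau>y_2$ has $y_1\tau_1(1)>y_2(1-\tau_2(2))\ge y_2\tau_1(2)$. For large $r$ this gives
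$$\epsilon(\tau)>\ln(y_2/y_1)>y_1\ge u'\cdot\tau-y_2 .$$
So $V_1(u')=y_2<W(u')$, a contradiction. ∎

For $k=2$, both menus in this proof belong to the model of [CSV14]. The least strong distortion in that model is therefore exactly $2$.

**Corollary 3.3.** *Fix $v>0$. There is no scheme with one attack under which, for every matching menu with positive values, some BNE strategy of $B$ is optimal for the $v$-aware agent.*

*Proof.* Rescale so that $v=1$, and suppose there is such a scheme. Fix a matching menu $u$ with positive values. The functions $\lambda\mapsto W(\lambda u)$ and $\lambda\mapsto V_1(\lambda u)$ are convex and Lipschitz, and they vanish at $0$. At each $\lambda>0$, a common optimal strategy $\sigma$ gives them the common subgradient $u\cdot\sigma$. So they are equal. By continuity, $W=V_1$ on all matching menus, contradicting Theorem 3.2. ∎

## 4 The Coupon Game with a Hidden Choice of Attack

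The proof of Theorem 3.2 finds a type whose disclosure is cheap. An adversary with several attacks could concentrate on that type, so one might expect $k$ attacks to close the gap. We show that no finite number of attacks reduces it.

**Theorem 4.1.** *If a scheme with finitely many attacks weakly $K$-mimics on all menus, then $K\ge k$.*

We normalize the scheme as in (1). To bound $A$'s revenue, we offer her own payments as coupons.

**Lemma 4.2.** *Let $i$ be a free attack. Let $u$ be a menu that contains the zero vector and has $\langle u_s,x\rangle\le g_i(x)$ for all $s$ and all $x\ge0$. If (W2) holds for $u$, then $u\cdot\sigma\le K\epsilon(\sigma)$ for every $\sigma$.*

*Proof.* For every $\sigma$ we have $u\cdot\sigma\le\sum_sg_i(\sigma_s)\le C(\sigma)$. So $W(u)=U(u)=0$, and (W2) gives $V_K(u)=0$. ∎

*Proof of Theorem 4.1.* Let $i$ be free, and let $\sigma$ consist of positive vectors. Apply Lemma 4.2 to the menu made of the zero vector and, for each $s$, an action attaining $g_i(\sigma_s)$. This gives
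$$\sum_sg_i(\sigma_s)\le K\epsilon(\sigma).\tag{4}$$
For $w\in[0,\frac12]^k$, the two vectors $(\mathbf 1\pm w)/2$ form a strategy with $\epsilon\le2\|w\|_\infty$. Hence
$$g_i(\mathbf 1-w)\le4K\|w\|_\infty.\tag{5}$$

Suppose $K<k$. Fix $\gamma>0$ with $c=K/k+2\gamma<1$, and fix an integer $L>K^2\ln N/(2\gamma^2)$. Let $M$ be large. We build a menu with $L$ widely separated levels of privacy and one type per level.

**The types.** For $j\in[L]$, let $(x_{j,t})_{t\in[k]}$ be Randomized Response with ratio $r_j=\exp(M^j)$. By (4), $\sum_tg_i(x_{j,t})\le KM^j$ for every free $i$.

Draw $t_1,\dots,t_L\in[k]$ independently and uniformly. For a free $i$, the variables $M^{-j}g_i(x_{j,t_j})$ are independent, lie in $[0,K]$, and have mean at most $K/k$. By Hoeffding's inequality, their sum exceeds $L(K/k+\gamma)$ with probability at most $\exp(-2L\gamma^2/K^2)<1/N$. So we may fix $t_1,\dots,t_L$ with
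$$\sum_jM^{-j}g_i(x_{j,t_j})\le L(c-\gamma)\quad\text{for every free }i.\tag{6}$$

**The menu.** Let $u_0=0$, and for $j\in[L]$ let
$$u_j=cM^je_{t_j}-r_j(\mathbf 1-e_{t_j}).$$
Then $U(u)=0$.

**The $1$-aware agent pools.** Suppose $u\cdot\sigma>0$, and let $j$ be the largest index with $\langle u_j,\sigma_j\rangle>0$. Then $M^j\sigma_j(t_j)>r_j\sigma_j(t)$ for $t\ne t_j$, so
$$\epsilon(\sigma)>M^j-\ln(M^j).$$
The coupons above $j$ contribute nothing positive, so
$$u\cdot\sigma\le c(M+\dots+M^j)\le\frac{cM}{M-1}M^j.$$
Since $c<1$, for large $M$ we get $\epsilon(\sigma)>u\cdot\sigma$.

**The selfish agent does not pool.** For $\theta\in(0,1]$, let $\sigma_j=\theta M^{-j}x_{j,t_j}$ for $j\in[L]$, and let $\sigma_0=\mathbf 1-\sum_{j\ge1}\sigma_j$. As $M\to\infty$,
$$\langle u_j,x_{j,t_j}\rangle=\frac{r_j(cM^j-k+1)}{r_j+k-1}=(c-o(1))M^j .$$
So $u\cdot\sigma=\theta L(c-o(1))$. By (5) and (6), every free attack has
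$$\sum_sg_i(\sigma_s)\le\theta\Big(L(c-\gamma)+\frac{4K}{M-1}\Big).$$
Fix $M$ so large that this is less than $u\cdot\sigma$. This choice does not depend on $\theta$.

For an attack that is not free, $\sum_sg_i(\sigma_s)-\phi_i\to-\phi_i<0$ as $\theta\to0$. Hence $C(\sigma)<u\cdot\sigma$ for small $\theta$. So $W(u)>0$, contradicting (W1). ∎

**Infinitely many attacks.** Finiteness is needed. Give $A$ one attack for each menu $w$, with actions $w_s-V_1(w)D$, and replace the maximum in $C$ by a supremum. Against $\sigma$, this attack earns $w\cdot\sigma'-V_1(w)$ for some post-processing $\sigma'$ of $\sigma$. That is at most $\epsilon(\sigma')\le\epsilon(\sigma)$. The zero menu earns $0$, so $b=0$ and $C\le\epsilon$. The attack $w=u$ shows that $C(\sigma)\ge u\cdot\sigma-V_1(u)$. Thus $W=V_1$.

## 5 The Coupon Game with Bounded Stakes

We now exclude very large coupon values. The *stakes* of a menu are
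$$\|u\|=\sum_t\Big(\max_su_s(t)-\min_su_s(t)\Big),$$
the expected gap between $B$'s best and worst coupon. Let $\mathcal U_R$ be the class of menus with $\|u\|\le R$.

**Theorem 5.1.** *Let $\ell=\ln(2+\log_kN)$. The following hold with absolute implied constants.*

1. *If $R\ge k$ and a scheme with at most $N$ attacks weakly $K$-mimics on $\mathcal U_R$, then $K=\Omega(1+\ln k/\ell)$.*
2. *For every $R\ge1$, some scheme with at most $N$ attacks, each with finitely many actions, strongly $K$-mimics on $\mathcal U_R$ with $K=O(1+\ln(kR)/\ell)$.*

The bounds match when $k\le R\le k^{O(1)}$. The games in part 2 are finite, so they always have a BNE.

### 5.1 Proof of Theorem 5.1: The Lower Bound

We may assume that $k$ exceeds a large absolute constant and that $K\le\ln k$, since otherwise the bound is immediate. Put $q=\lfloor k^{1/8}\rfloor$ and normalize the scheme as in (1). We will find a set of $q$ types whose slight disclosure is cheap under every attack.

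For a free attack $i$, let
$$Z_i=\{a:\ \langle a,\mathbf 1\rangle=0\text{ and }\langle a,x\rangle\le g_i(x)\text{ for all }x\ge0\}.$$
This is the subdifferential of $g_i$ at $\mathbf 1$, and it contains $0$. At an interior point of the domain of a convex function, the subdifferential is compact and convex, and its support function is the directional derivative [Roc70, Theorem 23.4]. So for every $y$, as $\theta\downarrow0$,
$$g_i(\mathbf 1+\theta y)=\theta\max_{a\in Z_i}\langle a,y\rangle+o(\theta).\tag{7}$$
Define weights $\omega_i(t)=\max_{a\in Z_i}a(t)\ge0$, and let $\omega_i(T)=\sum_{t\in T}\omega_i(t)$.

**Claim 5.2.** *Let $i$ be free. Every $a\in Z_i$ has $|a|\le5K$. Every set $T$ of $n\le\sqrt k$ types has $\omega_i(T)\le2K\ln(n+2)$.*

*Proof.* If the first statement fails, scaling down gives some $a\in Z_i$ with $|a|=5K\le R$. Consider the menu $\{0,a\}\in\mathcal U_R$. Let type $t$ take $a$ with probability $\frac23$ if $a(t)>0$, and with probability $\frac13$ otherwise. This strategy has $\epsilon=\ln2$ and value $|a|/6=5K/6>K\ln2$, contradicting Lemma 4.2.

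For the second statement, choose $a_t\in Z_i$ with $a_t(t)=\omega_i(t)$ for each $t\in T$. The menu of these vectors and a zero coupon has stakes at most $5K\sqrt k\le R$. Let
$$\sigma_t=\frac{\mathbf 1+(n+1)e_t}{2n+2}\quad(t\in T),\qquad\sigma_0=\mathbf 1-\sum_{t\in T}\sigma_t .$$
Every entry of $\sigma$ is $\frac1{2n+2}$ or $\frac{n+2}{2n+2}$, so $\epsilon(\sigma)\le\ln(n+2)$. The value of $\sigma$ is $\omega_i(T)/2$. Now apply Lemma 4.2. ∎

**Claim 5.3.** *Let $d=\lfloor\log_qN\rfloor+1$. Some set $T$ of $q$ types has $\omega_i(T)\le2K\ln(d+1)+K$ for every free $i$.*

*Proof.* Let $H_i$ consist of the $q^2$ types of largest weight $\omega_i$ among $[q^4]$. By Claim 5.2, every other type in $[q^4]$ has weight at most $2K\ln(q^2+2)/q^2\le K/q$.

For a uniformly random $q$-subset $T$ of $[q^4]$,
$$\Pr\big[|T\cap H_i|\ge d\big]\le\binom qd q^{-2d}\le q^{-d}<\frac1N .$$
So some $T$ meets every $H_i$ in at most $d-1$ types. By Claim 5.2, those types weigh at most $2K\ln(d+1)$ in total. The rest of $T$ weighs at most $K$. ∎

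Fix this $T$. Consider the menu with coupons $u_t=ye_t$ for $t\in T$, where $y=\ln q/(q-1)$. Its stakes are $qy\le R$, and $U(u)=y$.

A strategy with privacy parameter $\epsilon$ has $\sigma_t(t)\le e^\epsilon\sigma_t(1)$ for each $t\in T$. So $\sum_{t\in T}\sigma_t(t)\le\min\{q,e^\epsilon\}$. By convexity of the exponential on $[0,\ln q]$,
$$u\cdot\sigma-y\le y\big(\min\{q,e^\epsilon\}-1\big)\le\epsilon .$$
Thus the $1$-aware agent pools. By (W1), the selfish agent pools too.

For small $\theta>0$, consider the strategy
$$\sigma_t=\frac{\mathbf 1}q+\theta\Big(e_t-\frac{\mathbf 1_T}q\Big)\qquad(t\in T).$$
Its value is $y+\theta\ln q$, so $C(\sigma)\ge\theta\ln q$. As $\theta\to0$, only free attacks can attain the maximum in (1).

The negative entries of any $a\in Z_i$ have total size $|a|/2\le3K$. So (7) and homogeneity give
$$\sum_{t\in T}g_i(\sigma_t)\le\theta\big(\omega_i(T)+3K\big)+o(\theta).$$
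Together with Claim 5.3, this yields
$$\ln q\le K\big(2\ln(d+1)+4\big).$$
Since $\ln q=\Omega(\ln k)$ and $\ln(d+1)=O(\ell)$, part 1 follows. ∎

### 5.2 Proof of Theorem 5.1: The Construction

Let $J\ge0$ be the largest integer with $3(2^J-1)\le\log_kN$. Then $J+1=\Omega(\ell)$.

For each level $j=0,\dots,J$, an attack names a nonempty list $T_j$ of at most $2^j$ types and a single type $t_j$. Its revenue function is
$$g(x)=\sum_{j=0}^J\Big[2^{-j}\Big(\max_{t\in T_j}x(t)-\min_tx(t)\Big)+\Big(x(t_j)-2^j\min_tx(t)\Big)_+\Big].$$
This is a maximum of finitely many linear functions, which we take as the actions. In words, after seeing the coupon $A$ excludes a type. At each level she guesses a type from her list, and she either bets on $t_j$ against the excluded type at odds $2^j$ or opts out.

**The benchmark game.** Every attack has $g(\mathbf 1)=0$, so $b=0$.

**The full game.** Agent $A$ optimizes each level separately. The cost of $\sigma$ is therefore $C_J(\sigma)=\sum_{j=0}^Jc_j$, where
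$$c_j=2^{-j}\max_{|T|\le2^j}\Phi(T)+\max_t\sum_s\big(z_s(t)-(2^j-1)m_s\big)_+ ,\qquad \Phi(T)=\sum_s\max_{t\in T}z_s(t).$$
We set $\Phi(\emptyset)=0$. Level $0$ earns $c_0=2\delta$ whatever $A$ names, so we fix $T_0=\{1\}$ and $t_0=1$. The number of attacks is then at most
$$\prod_{j=1}^Jk^{2^j+1}\le k^{3(2^J-1)}\le N.$$

**Claim 5.4.** *$C_J(\sigma)\le7\epsilon(\sigma)$.*

*Proof.* Write $\epsilon=\epsilon(\sigma)$ and assume it is finite. Then $z_s(t)\le(e^\epsilon-1)m_s$ and $\delta\le1-e^{-\epsilon}\le\min\{1,\epsilon\}$.

Both terms of $c_j$ are at most $\delta$. At most $1+\epsilon/\ln2$ levels have $2^j<e^\epsilon$, and they contribute at most $2\delta(1+\epsilon/\ln2)\le5\epsilon$.

At every other level, the second term vanishes and the first is at most $2^{-j}(e^\epsilon-1)$. These levels contribute at most $2(1-e^{-\epsilon})\le2\epsilon$. ∎

**Claim 5.5.** *Let $\beta=4+\frac{1+\ln(kR)}{J+1}$. For every $u\in\mathcal U_R$ and every $\sigma$, we have $u\cdot\sigma\le V_1(u)+\beta\,C_J(\sigma)$.*

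*Proof.* We cover $z$ by a growing sequence of envelopes and cut it into the corresponding layers.

*The envelopes.* Choose types one at a time, with repetitions allowed, each time maximizing the increase in $\Phi$. Let $G_j$ be the set of the first $2^j$ choices. Adding $t$ to a set $T$ increases $\Phi$ by $\sum_s(z_s(t)-\max_{t'\in T}z_s(t'))_+$, which can only fall as $T$ grows. So the increase from adding any $t$ to $G_j$ is at most each of the first $2^j$ greedy increases. Hence it is at most $2^{-j}\Phi(G_j)$.

For $0\le j\le J$, define
$$F_j(s)=\min\Big\{\max_{t\in G_j}z_s(t),\ (2^j-1)m_s\Big\},\qquad\gamma_j=\max_t\sum_s\big(z_s(t)-F_j(s)\big)_+ .$$
The greedy bound and the inequality $(x-\min\{a,a'\})_+\le(x-a)_++(x-a')_+$ give $\gamma_j\le c_j$. Also $0=F_0\le F_1\le\dots\le F_J$, so $\delta=\gamma_0\ge\dots\ge\gamma_J$. In particular,
$$\gamma_J\le\frac{C_J(\sigma)}{J+1}.\tag{8}$$

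*The layers.* Put $\gamma_{J+1}=0$. We write $z=z^1+\dots+z^{J+1}$, where $z^j$ is a piece of mass $\gamma_{j-1}-\gamma_j$ and $z^j_s(t)\le F_j(s)$ for $j\le J$.

To do so, fix $t$ and consider the caps $\min\{z_s(t),F_j(s)\}$. They are nondecreasing in $j$, and their sum over $s$ is at least $\delta-\gamma_j$. Start from the zero vector, indexed by $s$. At step $j\le J$, raise its entries within the $j$-th caps until they sum to $\delta-\gamma_j$. At step $J+1$, raise them to $z_s(t)$. Let $z^j_s(t)$ be the increment at step $j$.

*The first $J$ layers.* For $1\le j\le J$, let
$$\tau^j_s=z^j_s+4^{-j}F_j(s)\mathbf 1 .$$
Since $\sum_{j=1}^J4^{-j}F_j(s)\le m_s$, the strategy $\sigma$ is the sum of $\tau^1,\dots,\tau^J$, the layer $z^{J+1}$, and a type-independent piece of price zero.

We have $\epsilon(\tau^j)\le\ln(1+4^j)\le2j$. Since $\sum_sF_j(s)\le\Phi(G_j)\le2^j\delta$, the mass of $\tau^j$ is at most $\gamma_{j-1}-\gamma_j+2^{-j}\delta$. The total price of $\tau^1,\dots,\tau^J$ is thus at most
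$$\sum_{j=1}^J2j\big(\gamma_{j-1}-\gamma_j+2^{-j}\delta\big)\le2\sum_{j=0}^{J-1}\gamma_j+4\delta\le4\,C_J(\sigma).\tag{9}$$

*The last layer.* Here we use the bound on the stakes. Let
$$\tilde z_s=\Big(1-\frac1R\Big)z^{J+1}_s+\frac{|z^{J+1}_s|}{kR}\,\mathbf 1 .$$
This is a piece of mass $\gamma_J$ with $\epsilon(\tilde z)\le\ln(kR)$. It reassigns at most a mass $\gamma_J/R$ for each type, so $u\cdot z^{J+1}-u\cdot\tilde z\le\gamma_J\|u\|/R\le\gamma_J$. By (2),
$$u\cdot z^{J+1}\le\gamma_J\big(V_1(u)+1+\ln(kR)\big).$$

Add this to (2) for the other pieces. The masses sum to $1$, so (8) and (9) give the claim. ∎

Finally, multiply all payments by $\beta$, so that $C=\beta C_J$. Claim 5.5 gives $W\le V_1$ on $\mathcal U_R$, and Claim 5.4 gives $W\ge V_{7\beta}$. Since $7\beta=O(1+\ln(kR)/\ell)$, part 2 follows. ∎

## 6 Conclusions and Future Directions

The mismatch that Chen, Sheffet and Vadhan observed cannot be removed by a better payment function, if that function has to serve for all coupon values. The best one is off by a factor of exactly $k$. Differential privacy is often motivated as protection against every adversary, and Theorem 5.1 counts how many adversaries its price reflects. Even at polynomial stakes, matching that price to a constant factor takes $\exp(k^{\Omega(1)})$ of them.

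Our lower bounds let the menu vary freely. They do not rule out a close match on a narrow family, such as the multiples of one menu. Our results also assume that payments are transfers that do not depend on the coupon, and that the privacy-aware agent's loss is linear in $\epsilon$.

Several questions remain. Can an adversary whose gain differs from $B$'s loss achieve a smaller distortion in every equilibrium? How many attacks give constant distortion on matching menus alone? What is the least distortion when types are databases and only neighboring types must be indistinguishable?
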